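# Existence of Stability in Symmetric Hedonic Games: Converse Theorems for Continuous Aggregation Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hedonic games in which any two players are either mutual enemies or share a real weight. All players evaluate enemy-free coalitions by the same *rule*, a continuous, monotone and symmetric function of their weights. We prove three characterizations of the rules that guarantee a stable partition.

First, suppose the rule is strictly increasing and unbounded above in each weight, and an extra partner can add arbitrarily little. Then it guarantees Nash stability if and only if it ranks acceptable coalitions by a sum of rescaled weights plus a size term. This is a converse to the theorem of Bogomolnaia and Jackson. Second, an arbitrary rule guarantees a non-empty core if and only if utility never exceeds what the best partner alone, or size alone, can secure. Third, a rule under which extra non-enemies never hurt guarantees strong Nash stability if and only if utility is the maximum of a best-partner term and a size term. In the first two cases, every rule that fails the condition has an NP-hard existence problem.

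## 1 Introduction

When players choose their own groups, every partition may give somebody a reason to move. The theory of hedonic games has therefore collected restrictions on preferences under which a stable partition always exists. Several of the best known assume that relationships are mutual. Bogomolnaia and Jackson (2002) proved that a Nash stable partition exists if players add up symmetric weights. Aziz and Brandl (2012) obtained strong Nash stability for mutual preferences of an extremely optimistic or extremely pessimistic kind, and they left open the problem of characterizing when stability exists. Their results suggest the question: *if relationships are mutual, which ways of evaluating a coalition guarantee stability?*

We study this question for games in which two players are either enemies or share a weight, and everybody applies the same continuous, monotone and symmetric rule to his weights. The model contains the symmetric versions of additively separable games, fractional games, best-partner and worst-partner games, and 'aversion to enemies' games. No functional form is assumed, and the rule may depend on the coalition size in any way.

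Our main result is that additivity is necessary for Nash stability among *regular* rules. These are the rules that are strictly increasing and unbounded above in each weight, and under which an extra partner can add arbitrarily little. A regular rule guarantees Nash stability exactly when it ranks acceptable coalitions by
$$\sum_{j\in S\setminus\{i\}}\varphi(w_{ij})+c_{|S|-1}.$$
So for regular rules, a guarantee exists only where the potential argument of Bogomolnaia and Jackson applies.

We then characterize all rules in the model that guarantee a non-empty core. For rules under which extra non-enemies never hurt, the guarantees of core stability, strong individual stability and strong Nash stability coincide. They hold exactly when a player's utility is the larger of two terms. One depends only on his best partner. The other depends only on the size of his enemy-free coalition, as in 'aversion to enemies' games. Within this class, optimism, pessimism and their maximum are the only attitudes that guarantee group stability.

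**Outline.** Section 2 reviews earlier work, and Section 3 gives the model. Section 4 relates the guarantees to one another and disposes of the strict core. The main theorems are in Sections 5 and 6. Section 7 treats particular classes of games, individual stability and complexity. Section 8 concludes.

## 2 Related Work

Banerjee et al. (2001) showed that the top coalition property yields a non-empty core, and that symmetric additive preferences do not. Bogomolnaia and Jackson (2002) used a potential function to find Nash stable partitions in symmetric additive games. Suksompong (2015) extended their argument to subset-neutral games, which allow a size term. The easy direction of Theorem 1 is therefore known.

Karakaya (2011) introduced strong Nash stability. Aziz and Brandl (2012) derived it from mutuality together with top responsiveness or strong bottom responsiveness. The latter case covers the symmetric 'aversion to enemies' games of Dimitrov et al. (2006).

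Other rules have been examined one family at a time. Brandl et al. (2015) gave counterexamples for fractional hedonic games and turned them into hardness proofs, an approach we follow in Section 7. Monaco et al. (2020) showed that averaging symmetric weights over one's partners gives a non-empty core. Demeulemeester and Peters (2024) studied relaxations of the core for sums scaled by a function of size. Peters and Elkind (2015) gave general conditions for hardness. These require players to rank their partners freely, which symmetric weights do not allow.

Characterizations of other kinds are known for the core. Iehlé (2007) gave a balancedness condition for a single game. Pycia (2012) and Pápai (2013) treated rich domains of profiles and of individual preferences, respectively. The odd cycle of coalitions in our proof of Theorem 2 is a standard device in this literature.

The closest precedents concern strategic games. Kukushkin (2007) showed that, among continuous and strictly increasing ways of aggregating local utilities in congestion games, only additive ones guarantee a Nash equilibrium. Kukushkin (2017) proved a corresponding result for the minimum and strong equilibria. Gopalakrishnan et al. (2014) showed that potentials are necessary in cost sharing games. In those settings a counterexample may prescribe the facilities and each player's strategy set. In a hedonic game only one weight per pair can be prescribed, and every auxiliary player obeys the same unknown rule. Our existence proof for strong Nash stability is a lexicographic argument of the kind used by Aziz and Brandl (2012), Harks et al. (2013) and Kukushkin (2017).

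## 3 Hedonic Games & Stability Concepts

**Rules and games.** A *rule* $U$ assigns a real number to each finite list of reals, with $U(\emptyset)=0$. Its restriction $U_n$ to $\mathbb R^n$ is required to be continuous, symmetric and nondecreasing in each entry. We write $(x,w)$ for the list $x$ extended by $w$, and $D_n(a)=U_n(a,\dots,a)$.

A *$U$-game* consists of a finite set $N$ of players and weights $w_{ij}=w_{ji}\in\mathbb R\cup\{-\infty\}$. Players $i$ and $j$ are *enemies* if $w_{ij}=-\infty$. The utility of $i$ in a coalition $S\ni i$ is $-\infty$ if $S$ contains an enemy of $i$. Otherwise it is
$$u_i(S)=U\big((w_{ij})_{j\in S\setminus\{i\}}\big).$$
A coalition is *feasible* if it contains no two enemies, and a partition is feasible if all its coalitions are. We write $u_i(\pi)$ for the utility of $i$ in his coalition of the partition $\pi$. Rules defined on positive weights only are included by identifying $(0,\infty)$ with $\mathbb R$ through the logarithm.

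**Stability concepts.** A *deviation* from $\pi$ consists of a non-empty set $H\subseteq N$ and a partition $\pi'$ such that two players outside $H$ are together in $\pi'$ exactly when they are together in $\pi$. The partition $\pi$ is

- *individually rational (IR)* if $u_i(\pi)\ge0$ for all $i$;
- *Nash stable (NS)* if no player gains by moving to another, possibly empty, coalition;
- *individually stable (IS)* if every such gainful move hurts a member of the coalition joined;
- in the *core (C)* if no coalition makes all its members better off;
- in the *strict core (SC)* if no coalition makes one member better off and none worse off;
- *strong Nash stable (SNS)* if no deviation makes all of $H$ better off;
- *strongly individually stable (SIS)* if every such deviation hurts a member of some coalition of $\pi'$ that meets $H$;
- *strictly strong Nash stable (SSNS)* if no deviation makes one member of $H$ better off and none worse off.

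A rule *guarantees* a concept if every $U$-game has a partition satisfying it.

## 4 Relations between Guarantees

We use the following implications (Aziz and Brandl, 2012). SSNS implies SNS and SC. SNS implies NS and SIS, and SIS implies C and IS. All these concepts imply IR, and IR partitions are feasible.

The weight $-\infty$ is often dispensable. Suppose that for every $x$ there is a $w$ with $U(x,w)<0$, as for sums and averages. In any given game, $-\infty$ can then be replaced by a number so low that every list containing it has negative utility. This changes neither the NS partitions nor the core. For such rules, Theorems 1 and 2 also hold when all weights must be finite.

The strict concepts can be settled at once.

**Proposition 1.** *A rule guarantees SC, or SSNS, if and only if $U\le0$.*

*Proof.* If $U\le 0$, the partition into singletons is SSNS. Otherwise let $n$ be least such that $D_n(a)>0$ for some $a$. Take $n+2$ players with all weights equal to $a$, except that $p$ and $q$ are enemies. The only feasible coalitions giving positive utility are $N\setminus\{p\}$ and $N\setminus\{q\}$, and they overlap. So an IR partition omits one of them, say $N\setminus\{p\}$. That coalition makes $q$ better off and no member worse off. ∎

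Table 1 collects our characterizations. The terms in it are defined in the next two sections.

| Concept | Rules considered | Guaranteed exactly when | Result |
|---|---|---|---|
| NS | regular | $U$ is additive | Theorem 1 |
| IS | regular, weight $0$ neutral | $U$ is additive on non-negative weights | Corollary 3 |
| C | all | $U$ is capped | Theorem 2 |
| SIS, SNS | welcoming | $U$ is extremal | Theorem 3 |
| SNS | regular | never | Corollary 1 |
| SC, SSNS | all | $U\le0$ | Proposition 1 |

*Table 1. Rules that guarantee stability.*

## 5 Additive rules

**Regularity and additivity.** A rule is *regular* if

- (R1) every $U_n$ is strictly increasing in each entry;
- (R2) $U(x,w)\to\infty$ as $w\to\infty$, for every list $x$;
- (R3) $\inf_w U(x,w)\le U(x)$, for every list $x$.

The empty list is included in (R2) and (R3).

A rule is *additive* if there are a continuous, strictly increasing $\varphi:\mathbb R\to\mathbb R$ and constants $c_0\in\mathbb R\cup\{-\infty\}$ and $c_1,c_2,\ldots\in\mathbb R$ such that
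$$V(x_1,\dots,x_n)=\varphi(x_1)+\dots+\varphi(x_n)+c_n$$
satisfies
$$U(x)>U(y)\iff V(x)>V(y)\qquad\text{whenever }\max\{U(x),U(y)\}\ge0 .$$
Comparisons between two lists of negative utility are left free, since they never affect Nash stability.

**Example 1.** The sum, the average, the fractional rule $\sum_j x_j/(n+1)$, and all ordered weighted sums with positive coefficients are regular. On positive weights, so are the $\ell_p$-norms with $p<\infty$, the product and the geometric mean. The sum, these norms and the product are additive, the last with $c_0=-\infty$.

**Theorem 1.** *A regular rule guarantees Nash stability if and only if it is additive.*

Neither (R1) nor (R2) can be dropped. The rule $\max\{0,x_1,\dots,x_n\}$ violates only (R1), and it guarantees SNS by Theorem 3. As for (R2), any rule with $U_2<0$ guarantees NS, whatever $U_3,U_4,\dots$ may be: repeatedly match the heaviest remaining pair of positive utility. We do not know whether (R3) is needed.

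### Proof of Theorem 1

**Sufficiency.** Fix a game. If $c_0=-\infty$, replace it by a real number below the $V$-values of all non-empty lists in the game. Choose a feasible partition maximizing
$$\sum_{S\in\pi}\Big(\sum_{\{i,j\}\subseteq S}\varphi(w_{ij})+c_0+\dots+c_{|S|-1}\Big).$$
A move that preserves feasibility changes this quantity by the change in the mover's $V$-value. Considering moves to the empty coalition shows that the partition is IR. Any gainful move would then preserve feasibility and raise the mover's $V$-value, which is impossible.

**Necessity.** We describe a pattern of utilities, called a ring, that produces a game with no NS partition. We then show that a regular rule without rings is additive.

Let $U$ be regular. For every $x$, the map $w\mapsto U(x,w)$ takes each value above $U(x)$ exactly once. By induction, each $U_n$ with $n\geq 1$ takes every positive value, and hence so does $D_n$.

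A *link* is a pair $(n,w)$ with $n\ge1$ and $w\in\mathbb R$. It stands for a partner of weight $w$ joining $n$ existing partners. A *step* of this link is a pair $X=(x,w)$ with $x\in\mathbb R^n$, $U(x)>0$ and $U(x,w)>0$.

- The *interval* $I(X)$ is the closed interval with endpoints $U(x)$ and $U(x,w)$.
- The step is *rising*, *flat* or *falling* according as $U(x,w)$ is above, equal to or below $U(x)$. This is its *direction*.
- The step is *safe* if $U(x)>U(w)$.

By (R2), every link has safe steps with both endpoints as large as we wish. Write $X\Subset Y$ if $I(X)$ lies in the interior of $I(Y)$.

A *ring* is a cyclic sequence $(Y_1,X_1),\dots,(Y_K,X_K)$ of pairs of steps such that

1. $X_k$ and $Y_k$ belong to the same link, and at least one of them is safe;
2. $X_k\Subset Y_{k+1}$ for all $k\in\mathbb Z_K$;
3. an odd number of the $Y_k$ are rising.

**Lemma 1.** *If $U$ has a ring, then some $U$-game has no NS partition.*

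*Proof.* By repeating the ring five times we may assume $K\ge5$. Write $X_k=(x_k,w_k)$ and $Y_k=(y_k,w_k)$, where $x_k,y_k\in\mathbb R^{n_k}$.

For each $k$, create a *location* $L_k$ of $n_k$ *residents*, one of whom is its *centre*. The centre has weight $M$ to the other residents of $L_k$, and these have weight $0$ to each other. Also create a *traveller* $k$. His weights to $L_k$ are given by $x_k$, his weights to $L_{k+1}$ are given by $y_{k+1}$, and his weight to traveller $k+1$ is $w_{k+1}$. All other pairs are enemies. Suppose $\pi$ is NS.

*Each location stays together.* A feasible coalition meeting $L_k$ lies in the feasible set $L_k\cup\{k-1,k\}$. The utility of a resident separated from his centre does not depend on $M$. His utility from joining the centre tends to infinity with $M$, by (R2). There are finitely many cases, so for large $M$ every resident is with his centre.

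*Each traveller is at a location.* Since $K\ge5$, a traveller who is not at a location is alone or with one neighbouring traveller. If traveller $k$ is alone, he gains by joining $L_k$, because both endpoints of $I(X_k)$ are positive. If $k-1$ and $k$ form a pair, each has utility $U(w_k)$ and $L_k$ has no traveller. By condition 1, one of them gains by moving there.

*The travellers cannot all be content.* Put $s_k=0$ if $k$ is at $L_k$, and $s_k=1$ if he is at $L_{k+1}$. Location $L_k$ offers him an endpoint of $I(X_k)$. Location $L_{k+1}$ offers him $U(y_{k+1},w_{k+1})$ if $s_{k+1}=0$, and $U(y_{k+1})$ otherwise. By condition 2, he must be at $L_{k+1}$ exactly when it offers the upper endpoint of $I(Y_{k+1})$. Hence $s_k\ne s_{k+1}$ if $Y_{k+1}$ is rising, and $s_k=s_{k+1}$ if it is falling. This contradicts condition 3. ∎

For the rest of the proof, assume that $U$ has no ring. Being a step, being safe, rising or falling, and the relation $\Subset$ are all preserved by small perturbations.

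**Lemma 2.** *All steps of a link have the same direction.*

*Proof.* Fix a safe step $P=(x,w)$, and suppose that a step $Q=(y,w)$ of the same link has a different direction. If $P$ is flat, a small change of $w$ gives it the direction opposite to that of $Q$. So we may assume that $P$ is not flat.

Suppose $P$ is rising. Lower $w$ slightly to $w'$. Then raise one entry of $x$ and one of $y$ by a much smaller amount, obtaining steps $P'=(x',w')$ and $Q'=(y',w')$ with
$$U(x)<U(x')<U(x',w')<U(x,w),$$
$$U(y',w')<U(y,w)\le U(y)<U(y').$$
Thus $P'\Subset P$ and $Q\Subset Q'$. Both $P$ and $P'$ are safe, and exactly one of $P,Q'$ is rising. So $(P,Q),(Q',P')$ is a ring.

If $P$ is falling, raise $w$ and lower the entries instead. All the displayed inequalities reverse, and the same sequence is a ring. ∎

We may therefore call a link rising, flat or falling.

A step that is not flat can be *widened*, meaning that $X\Subset X'$ for steps $X'$ arbitrarily close to $X$. For a rising step, raise $w$ slightly and lower an entry of $x$ by much less. For a falling step, do the opposite.

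**Lemma 3.** *Let $A,B$ be steps of a rising link, and let $A',B'$ be steps of a link that is not flat. Suppose that $A,A'$ are both safe or that $B,B'$ are both safe. If $I(A)=I(A')$, and $I(B)$ and $I(B')$ have the same lower endpoint, then $I(B)=I(B')$.*

*Proof.* Suppose not. Rename the pairs $(A,B)$ and $(A',B')$ as $(A_1,B_1)$ and $(A_2,B_2)$, in the order that makes $I(B_2)$ shorter than $I(B_1)$. Write $B_2=(x,w)$. Raising an entry of $x$ slightly moves both endpoints up and gives $B_2\Subset B_1$.

Next widen $A_2$, and give $B_2$ the same new weight, so that the two still share a link. If the change is small, we have both $A_1\Subset A_2$ and $B_2\Subset B_1$. The sequence $(B_1,A_1),(A_2,B_2)$ now satisfies conditions 1 and 2. If one of its links is falling, it is a ring.

Otherwise both links are rising, and we correct the parity. If $A_1$ is safe, widen it to a safe rising step $C$ with $A_1\Subset C\Subset A_2$, and insert $(C,C)$ after the first pair. If not, then $B_2$ is safe. Widen it to a safe rising step $C$ with $B_2\Subset C\Subset B_1$, and insert $(C,C)$ after the second pair. In both cases we obtain a ring. ∎

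**Lemma 4.** *There is a family $\mathcal T$ of continuous, strictly increasing maps $T:(0,\infty)\to(0,\infty)$ with $T(u)\ge u$, containing the identity, such that:*

*(a) for $0<u\le v$, exactly one $T\in\mathcal T$ has $T(u)=v$;*

*(b) each rising link $(n,w)$ has a map $T_{n,w}\in\mathcal T$ with $U(x,w)=T_{n,w}(U(x))$ for all $x\in\mathbb R^n$ with $U(x)>0$, and for each fixed $n$ these maps exhaust $\mathcal T\setminus\{\mathrm{id}\}$;*

*(c) each falling link has a map $T\in\mathcal T$ with $U(x)=T(U(x,w))$ for all its steps.*

*Proof.* Let $e=(n,w)$ be rising, and let $U(x)>0$. Then $U(x,w)>0$, since otherwise raising an entry of $x$ until $U(x,w)$ is barely positive would give a falling step. Apply Lemma 3 with $A=A'$ a safe step of $e$. It shows that $U(x,w)$ depends only on $U(x)$. This defines a map $T_e$ on $(0,\infty)$. The map is continuous and strictly increasing because $T_e(D_n(t))=U(t,\dots,t,w)$ whenever $D_n(t)>0$.

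We claim that if a link $e'$ has one step whose interval is of the form $[u,T_e(u)]$, then all its steps do. Choose a safe step $B'$ of $e'$ whose lower endpoint $v$ exceeds $U(w)$. A step $B$ of $e$ with lower endpoint $v$ is then safe as well, and Lemma 3 gives $I(B)=I(B')$. Now apply Lemma 3 again, with these two safe steps in the role of $A,A'$. It shows that any step of $e'$ has the same interval as a step of $e$ with the same lower endpoint. This proves the claim.

Let $\mathcal T$ consist of the identity and all the maps $T_e$. By the claim, two members that agree at one point are equal. For every $n\geq 1$ and $0<u<v$, regularity provides $x\in\mathbb R^n$ and $w$ with $U(x)=u$ and $U(x,w)=v$. This proves (a) and (b). It also shows that any falling step shares its interval with a rising step, so the claim gives (c). ∎

We now use the associativity theorem (Aczél, 1966; Craigen and Páles, 1989). It states that for every continuous, associative and cancellative operation $*$ on a non-degenerate real interval, there is a continuous, strictly increasing real function $f$ with $f(u*v)=f(u)+f(v)$.

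**Lemma 5.** *There are $u_0>0$ and an increasing homeomorphism $f:[u_0,\infty)\to[0,\infty)$ such that, writing $|T|=f(T(u_0))$,*
$$f(T(u))=f(u)+|T|\qquad\text{for all }T\in\mathcal T\text{ and }u\ge u_0 .$$

*Proof.* By Lemma 4, the weights $w$ for which $(n,w)$ is rising form an interval $(p_n,\infty)$ with $p_n\ge-\infty$. Moreover $T_{n,w}\to\mathrm{id}$ pointwise as $w\downarrow p_n$. Let $p=\max\{p_1,p_2\}$. Since $U(t,a,b)=U(t,b,a)$,
$$T_{2,b}\,T_{1,a}=T_{2,a}\,T_{1,b}\qquad(a,b>p).\tag{1}$$
As $a\downarrow p$, the maps $T_{1,a}$ and $T_{2,a}$ converge pointwise to maps $G_1,G_2\in\mathcal T$. Here $G_i$ is the identity if $p=p_i$, and $G_i=T_{i,p}$ otherwise. Hence $T_{2,b}G_1=G_2T_{1,b}$ for all $b>p$.

If $p=p_1$, substitute $T_{2,\cdot}=G_2T_{1,\cdot}$ in (1) and cancel the injective map $G_2$. This shows that all members of $\mathcal T$ commute. If $p=p_2$, substitute $T_{1,\cdot}=T_{2,\cdot}G_1$ in (1). This shows that they commute on the range of $G_1$. In both cases they commute on $J=[u_0,\infty)$, where $u_0=G_1(1)$. Each of them maps $J$ into itself.

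For $u\in J$, let $T^u$ be the member sending $u_0$ to $u$. Define
$$u*v=T^u(v)=T^uT^v(u_0).$$
Commutation gives $u*v=v*u$ and $u*(v*t)=v*(u*t)$, so $*$ is associative. It is strictly increasing and continuous in each variable, and hence cancellative and jointly continuous. Take $f$ from the associativity theorem. Since $u_0$ is the identity of $*$, we have $f(u_0)=0$, and additivity makes $f$ unbounded. Finally, $T(u)=T(u_0)*u$, which gives the stated formula. ∎

We can now recover the additive form. Give each link a *length* $\ell(n,w)$. It is $|T_{n,w}|$ for a rising link, $0$ for a flat link, and $-|T|$ for a falling link with map $T$. By Lemmas 4 and 5, for $x\in\mathbb R^n$ with $n\ge1$,
$$f(U(x,w))=f(U(x))+\ell(n,w)\qquad\text{whenever }U(x),U(x,w)\ge u_0.\tag{2}$$

Take $x\in\mathbb R^n$ with one very large entry, and append $a$ and $b$ in both orders. Then (2) gives
$$\ell(n,a)+\ell(n+1,b)=\ell(n,b)+\ell(n+1,a).$$
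So $\ell(n+1,w)-\ell(n,w)$ does not depend on $w$. Consequently $\ell(n,w)=\varphi(w)+\gamma_n$, where $\varphi=\ell(1,\cdot)$ and the $\gamma_n$ are constants.

On any bounded interval we have $\varphi(w)=f(U(t,w))-f(U(t))$ for a fixed large $t$. So $\varphi$ is continuous and strictly increasing. Applying (2) to $U(s,t)=U(t,s)$ shows that there is a constant $\kappa$ with $f(U(t))=\varphi(t)+\kappa$ for all large $t$.

For $n\ge1$, put $c_n=\kappa+\gamma_1+\dots+\gamma_{n-1}$, and define $V$ on non-empty lists accordingly. Fix $x\in\mathbb R^n$. Start from a sufficiently large entry $t$, and append the entries of $x$ one at a time. By (R2), equation (2) applies at every stage, and it yields
$$f(U(t,x))=\varphi(t)+\kappa+\sum_{j=1}^n\big(\varphi(x_j)+\gamma_j\big)=V(x)+\ell(n,t).$$
If $U(x)>0$ and $t$ is large, the left side equals $f(T_{n,t}(U(x)))$. The map $t\mapsto|T_{n,t}|$ increases from $(p_n,\infty)$ onto $(0,\infty)$. Therefore
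$$V(x)=f\big(T(U(x))\big)-|T|\qquad\text{for all }T\in\mathcal T\text{ with }|T|\text{ large enough}.$$
One such $T$ serves for any two lists of positive utility, even if their lengths differ. Hence there is a strictly increasing $F:(0,\infty)\to\mathbb R$ with $V(x)=F(U(x))$ whenever $U(x)>0$.

It remains to treat lists of non-positive utility. Put $c_0=\inf F$, so that $U(x)>0$ implies $V(x)>c_0$. Let $x$ be non-empty with $U(x)\le0$. Raise its first entry until the utility equals $0$, and call the result $x^0$. Raising the entry further and passing to the limit from above gives $V(x^0)=c_0$. So $V(x)\le c_0$, with equality exactly when $U(x)=0$.

Thus every regular rule without a ring is additive. Together with Lemma 1, this proves Theorem 1. ∎

## 6 Capped and extremal rules

We turn to deviations by groups. Regularity is not assumed in this section.

**Best partner and size.** Let
$$g_n=\max\{0,\ \inf U_1,\ \dots,\ \inf U_n\}.$$
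This is the utility that size alone can secure with at most $n$ partners. A rule is *capped* if
$$U(x)\le\max\{U(\max_j x_j),\ g_n\}\qquad\text{for all }n\ge1\text{ and }x\in\mathbb R^n.\tag{3}$$

A rule is *welcoming* if $U(x,w)\ge U(x)$ for every list $x$ and every real $w$. Under such a rule only enemies do harm, as in 'aversion to enemies' games. A rule is *extremal* if
$$U(x_1,\dots,x_n)=\max\{h(x_1),\dots,h(x_n),\ d_n\}\qquad(n\geq 1)$$
for a nondecreasing function $h$ and constants $0\le d_1\le d_2\le\cdots$.

**Example 2.** The minimum, median, average and maximum are capped, while the sum and the fractional rule are not. The rule $U_n\equiv n$ is extremal and gives the symmetric 'aversion to enemies' games. The maximum on positive weights is also extremal. It gives a symmetric version of the best-partner games of Aziz et al. (2012).

**Theorem 2.** *A rule guarantees a non-empty core if and only if it is capped.*

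**Theorem 3.** *For a welcoming rule, the following are equivalent: (i) it guarantees SNS; (ii) it guarantees SIS; (iii) it guarantees a non-empty core; (iv) it is extremal.*

By Proposition 1, the list in Theorem 3 cannot be extended to SC or SSNS.

### Proof of Theorem 2

**Sufficiency.** We use the top coalition procedure of Banerjee et al. (2001). Let $R$ be the set of players not yet assigned. If they are pairwise enemies, make them singletons. Otherwise let $a$ be the largest weight within $R$, and let $k+1$ be the largest size of a feasible subset of $R$. Put $t=\max\{U(a),g_k\}$.

By (3), no feasible coalition within $R$ gives any member more than $t$. On the other hand, some feasible coalition within $R$ gives all its members $t$:

- a heaviest pair, if $t=U(a)$;
- a singleton, if $t=0$;
- any feasible set of $m+1$ players, if $t=\inf U_m$ with $m\le k$.

Form this coalition and repeat. The resulting partition is IR, so a blocking coalition would be feasible. But its earliest assigned member could not gain.

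**Necessity.** Let $n$ be the least length at which (3) fails. Then $n\ge2$. Put $\beta(a)=\max\{U(a),g_n\}$. By monotonicity, $D_n(a_0)>\beta(a_0)$ for some $a_0$.

Since $D_n(a_0)>\inf U_n$, there is a least $b$ with $D_n(b)=D_n(a_0)$, and it satisfies $D_n(b)>\beta(b)$. Choose $a<b$ so close to $b$ that
$$\beta(b)<D_n(a)<D_n(b).$$
Changing entries from $a$ to $b$ one at a time, we find $z\in\{a,b\}^{n-1}$ with $U(z,a)<U(z,b)$.

Define a coalition $Q=\{p,q,r_1,\dots,r_{n-1}\}$ with weights
$$w_{pq}=z_1,\qquad w_{pr_1}=b,\qquad w_{qr_1}=a,\qquad w_{pr_j}=w_{qr_j}=z_j\quad(2\le j\le n-1).$$
All other weights are $a$. In $Q$, player $p$ has utility $U(z,b)$, player $q$ has $U(z,a)$, and everybody has at least $D_n(a)$. By the minimality of $n$, a coalition of at most $n$ players with weights at most $b$ gives each member at most $\beta(b)$.

Take five copies $Q_k$ of $Q$, indexed by $k\in\mathbb Z_5$, and identify $q_k$ with $p_{k+1}$. Players who share no copy are enemies. Every feasible coalition then lies within one copy.

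Let $\pi$ be a core partition. Suppose it contains neither $Q_k$ nor $Q_{k+1}$. Then every member of $Q_k$ has utility at most $\beta(b)$, except possibly $p_k$, who has $U(z,a)$ if he is in $Q_{k-1}$. So $Q_k$ blocks. Since consecutive copies overlap, $\pi$ must contain exactly one of any two consecutive copies. This is impossible on a cycle of length five. ∎

### Proof of Theorem 3

Section 4 gives (i) ⇒ (ii) ⇒ (iii).

Assume (iii). Then (3) holds by Theorem 2. Under a welcoming rule a list is worth at least as much as each of its sublists, which gives the reverse inequality. So $U$ is extremal, with $h=U_1$ and $d_n=g_n$.

Assume (iv). Choose a feasible partition $\pi$ whose vector of utilities, sorted in decreasing order, is lexicographically largest. All its utilities are non-negative. Suppose that a deviation $(H,\pi')$ makes all of $H$ better off. Every newly united pair contains a member of $H$, so $\pi'$ is feasible. Let $t=\max_{i\in H}u_i(\pi')$. Then $t>0$, and every member of $H$ has utility below $t$ in $\pi$.

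Consider a player $j$ with $u_j(\pi)\ge t$. There are two cases.

- His utility is $h(w_{jk})$ for a partner $k$. Then $u_k(\pi)\ge t$ too. Neither player is in $H$, so they stay together.
- His utility is the size term. Then his whole coalition has utility at least $t$, and it stays together.

In both cases $u_j(\pi')\ge u_j(\pi)$. So nobody at level $t$ or above loses, and at least one more player reaches level $t$. This contradicts the choice of $\pi$, and (i) follows. ∎

## 7 Existence of stability for specific classes of games

**Regular rules.** For these rules, the guarantees against individual and group deviations exclude each other.

**Corollary 1.** *No regular rule guarantees both Nash stability and a non-empty core. In particular, none guarantees SNS.*

*Proof.* A regular rule has $g_n=0$ for all $n$. If it guarantees NS, it has no ring, so the link $(1,t)$ is rising for large $t$. Then $U(t,t)>U(t)>0$ for large $t$, which violates (3). ∎

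**Size-scaled sums.** These rules include the additive, fractional and averaging rules.

**Corollary 2.** *Let $U_n(x)=\alpha_n\sum_jx_j$ with all $\alpha_n>0$. This rule guarantees NS if and only if $\alpha_n$ is constant. It guarantees a non-empty core if and only if $n\alpha_n\le\alpha_1$ for all $n$.*

*Proof.* The rule is regular, and it is additive if $\alpha_n$ is constant. If $\alpha_{n+1}<\alpha_n$, the link $(n,1)$ has rising steps when $\sum_jx_j$ is small and positive, and falling steps when it is large. If $\alpha_{n+1}>\alpha_n$, the link $(n,-1)$ has falling steps when the sum is just above $1$, and rising steps when it is large. In both cases Lemmas 2 and 1 give a game with no NS partition. The second statement is condition (3). ∎

**Separable games.** Call the weight $0$ *neutral* if $U(x,0)=U(x)$ for every $x$. Under a regular rule, positive weights then always help and negative weights always hurt. Even individual stability forces additivity on positive weights in this case.

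**Corollary 3.** *Let $U$ be regular, with $0$ neutral. Then $U$ guarantees IS if and only if, on lists of non-negative weights, $U$ is a strictly increasing function of $\sum_j\psi(x_j)$ for some continuous, strictly increasing $\psi$ with $\psi(0)=0$.*

*Proof.* Suppose $U$ has this form. Among partitions with no negative weight inside any coalition, maximize the sum of $\psi(w_{ij})$ over pairs who are together. A gainful move must then create a negative pair, which hurts a member of the coalition joined. So the partition is IS.

Conversely, the restriction of $U$ to positive weights is regular and welcoming. For a welcoming rule, IS and NS coincide. So Theorem 1 gives $V=F\circ U$ on non-empty positive lists, with $F$ strictly increasing. The function $F$ is continuous, because $F(U(w))=\varphi(w)+c_1$.

Letting $w\downarrow0$ in $V(x,w)=F(U(x,w))$ gives $\varphi(0+)+c_{n+1}=c_n$ for $n\ge1$. Put $\psi=\varphi-\varphi(0+)$ and $\psi(0)=0$. Then $V(x)$ and $\sum_j\psi(x_j)$ differ by a constant on non-empty positive lists. Zero entries affect neither $U$ nor this sum, and both vanish on the empty list. ∎

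**Rules without a guarantee.** Theorems 1 and 2 also mark the boundary between a trivial existence problem and a hard one.

**Corollary 4.** *(a) If $U$ is regular and not additive, it is NP-hard to decide whether a $U$-game has an NS partition. (b) If $U$ is not capped, it is NP-hard to decide whether a $U$-game has a non-empty core. In both cases a finite set of weights, depending only on $U$, suffices.*

*Proof.* We reduce from partitioning a $K_4$-free graph on $3m$ vertices into triangles. This problem is NP-complete, since the reduction in Garey and Johnson (1979, Theorem 3.7) produces only $K_4$-free graphs. In both constructions below, new pairs that are not mentioned are enemies.

(a) By the proof of Theorem 1, $U$ has a ring. Take the game of Lemma 1, with $M$ so large that each location on its own is IR. Without travellers, the locations form an NS partition. Deleting travellers one at a time, we therefore find a game $\Gamma$ and a traveller $p$ such that $\Gamma$ has no NS partition but $\Gamma-p$ has one.

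Let $\varepsilon>0$ be the lower endpoint of $I(X_p)$. Choose $b$ with $U(b)<\varepsilon$ and $U(b,b)<\varepsilon$. Then choose $M'\ge b$ such that $U(M',b,b)$ exceeds every utility in $\Gamma$.

For each vertex $v$, take a copy $\Gamma_v$ of $\Gamma$, and call its copy of $p$ a *key*. Keys of adjacent vertices have weight $b$. Add $m$ *hosts*, each with weight $M'$ to every key.

Given a partition into triangles, place each triangle of keys with a host, and use an NS partition in the rest of each copy. No key can join another triangle, since the graph is $K_4$-free. No key wants to return to his copy. Hosts and ordinary members of the copies are enemies. The partition is therefore NS.

Conversely, take an NS partition. The key of $\Gamma_v$ must be with a player outside $\Gamma_v$, since otherwise $\Gamma$ would have an NS partition. His coalition thus consists of at most three keys and at most one host. Without a host his utility is below $\varepsilon$. He would then move to his location $L_p$, whose residents are together as in Lemma 1. So the $m$ hosts accommodate all $3m$ keys, and the keys form triangles.

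(b) Use $n$, $b$ and the five-copy game $\Gamma$ from the proof of Theorem 2. Take a copy of $\Gamma$ for each vertex, with the player $r_1$ of $Q_1$ as its key. Add $n-2$ classes of $m$ hosts each. Give weight $b$ to keys of adjacent vertices, to every host–key pair, and to hosts of different classes. A feasible coalition of keys and hosts has at most $n+1$ members. If it has exactly $n+1$, its keys form a triangle.

In a core partition, every key belongs to such a coalition of size $n+1$. Otherwise he is in $Q_1$ or has utility at most $\beta(b)$, and the odd cycle argument applies to his copy. So the graph has a partition into triangles.

Conversely, given the triangles, complete each with one host from every class. Keys and hosts then have the highest utility available in a feasible coalition, $D_n(b)$. In each copy of $\Gamma$, form $Q_3$ and $Q_5$. Their members prefer them to all smaller coalitions. Moreover, $p_3$ rejects $Q_2$, $p_5$ rejects $Q_4$, and the key rejects $Q_1$. So none of these players belongs to a blocking coalition.

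Feasible coalitions among the remaining players have at most $n$ members, so (3) holds for their lists. The procedure from the proof of Theorem 2 partitions them with no blocking coalition. The resulting partition is in the core. ∎

## 8 Conclusions

We have obtained necessary and sufficient conditions for stability when mutual weights are aggregated by a common continuous and monotone rule and enemies are allowed. Among regular rules, Nash stability requires additivity up to a size term. Among all rules in the model, a non-empty core requires utility to be capped by the best partner or by size. Among welcoming rules, strong Nash stability requires utility to equal this cap.

These results answer the characterization question of Aziz and Brandl (2012) for the stated classes of rules. They do not answer it for arbitrary preferences. In particular, top responsive games in which no partner acts as a veto lie outside the model.

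Several questions remain. It would be good to know which welcoming rules guarantee Nash stability when strict monotonicity is dropped, since the answer must include both the additive and the extremal ones. The role of (R3) is open, as is the case in which players use different rules. Finally, our necessity proofs rely on small changes of weights, so finite sets of weights will need other methods.
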